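\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\ov}{\overline}
\newcommand{\wi}{\widetilde}
\newcommand{\eps}{\epsilon}
\newcommand{\hx}{\hat{x}}
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{\bf Phaseless inverse source scattering problem:\\
one short proof of the uniqueness theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modulus of the far field pattern does not determine an acoustic source. Ji, Liu and Zhang
restored uniqueness by adding reference point sources in three ways: at two points, at one point
under a sign condition, or at one point with three strengths. We prove all three results by one
short argument, which never recovers a phase. If two different sources had the same data, then
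the reference fields and the midpoint of the two negated far fields would lie on one line, for an
open set of wave vectors. Each of the three hypotheses rules this out. The result on a single
observation direction follows as a special case. Two statements in their arXiv paper, the
one-point theorem in three dimensions and the stability estimate, are false as printed. For these
we give counterexamples and prove corrected versions.

\vspace{.2in} {\bf Keywords:}
Phaseless data; inverse source problem; uniqueness; reference point source; far field pattern

\vspace{.2in} {\bf AMS subject classifications:} 35R30, 35P25, 78A46
\end{abstract}

\section{Introduction}

Recovering a source from the waves it radiates is a basic task in antenna design, medical imaging
and acoustics. With phased multi-frequency data the problem is linear, and much is known about its
uniqueness, stability and numerical solution \cite{AHLS,BLLT}.

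Often only intensities can be recorded. A common remedy is to let the unknown field interfere with
known ones. For the Schr\"odinger equation, Novikov \cite[Theorem 2.1]{Novikov} uses two known
background scatterers and finds the phase from a $2\times2$ linear system, outside an exceptional
set. Similar systems are solved for source problems in \cite{ZGLL,ZGSW}. With a single reference
there are at most two solutions, which is shown by following the two branches of the phase; see
\cite[Proposition 2.2]{Novikov} and \cite{Beinert}. Ji, Liu and Zhang \cite{JLZ} treat the source
problem with fixed reference point sources. Their main result is uniqueness from phaseless far
field data, which is stated in three forms with three separate proofs
\cite[Theorems 3.2--3.4]{JLZ}. All theorem numbers and comments here refer to the arXiv version
of \cite{JLZ}; we have not compared the journal version.

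In this paper the three proofs are replaced by one. It rests on the fact that the points
equidistant from two distinct points of the plane form a line. This fact is already used in
\cite[Lemma 2.2]{JLZtarget} for three non-collinear strengths, and we claim nothing new in that
case. Our observation is that in the other two cases the line is known in advance, and that the
midpoint of the two points lies on it without any measurement. Thus the midpoint can take the
place of a missing reference source.

We now fix the setting. Let $n=2,3$, let $K:=(k_{min},k_{max})$ with $0<k_{min}<k_{max}$, and let
$\Phi_k$ be the radiating fundamental solution of the Helmholtz equation,
\[
\Phi_k(x,y)=\frac i4H_0^{(1)}(k|x-y|)\quad(n=2),\qquad
\Phi_k(x,y)=\frac{e^{ik|x-y|}}{4\pi|x-y|}\quad(n=3).
\]
As in \cite{JLZ}, the field and the far field pattern of a compactly supported source
$S(\cdot,k)\in L^2(\R^n)$, $k\in K$, are
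\begin{equation}\label{fields}
u_S(x,k)=\int_{\R^n}\Phi_k(x,y)S(y,k)\,dy,\qquad
u_S^\infty(\hx,k)=\int_{\R^n}e^{-ik\hx\cdot y}S(y,k)\,dy,
\end{equation}
where $\hx\in\mathbb S^{n-1}$ is the observation direction. Neither a translation of $S$ nor a
constant factor of modulus one changes $|u_S^\infty|$, so further data are needed.

Section \ref{Pre} introduces these data and gives a corrected stability estimate for phase
retrieval. Section \ref{Uni} contains the main result, Theorem \ref{main}, and its consequence for
one observation direction. It can be read directly after Subsection \ref{model}.

\section{Phase retrieval method}\label{Pre}

\subsection{Scattering model with reference point sources}\label{model}

A point source of strength $\tau\in\C$ at $p\in\R^n$ changes the field to
$u_S+\tau\Phi_k(\cdot,p)$, whose far field pattern is
\begin{equation}\label{total}
u^\infty_{S,p}(\hx,k,\tau)=u_S^\infty(\hx,k)+\tau e^{-ik\hx\cdot p}.
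\end{equation}
Given a set $\Theta$ of directions, a set $\mathcal T$ of strengths and a set $\mathcal Z$ of
points, we study the following problem.

\medskip
{\bf (IP)}: {\em Recover $S$ from
\begin{equation}\label{data}
\Big\{|u^\infty_{S,p}(\hx,k,\tau)|:\ \hx\in\Theta,\ k\in K,\ \tau\in\mathcal T,\
p\in\mathcal Z\Big\}.
\end{equation}}

\subsection{Phase retrieval formula}

With one point $z_0$ and three non-collinear strengths $\tau_1,\tau_2,\tau_3$, the four-step
geometric scheme of \cite{JLZ} can be replaced by the classical formula of trilateration. It is a
polarization identity; compare \cite[Lemma 2.3]{Beinert}. Put
\[
c_1:=\tau_2-\tau_3,\quad c_2:=\tau_3-\tau_1,\quad c_3:=\tau_1-\tau_2,\quad T:=\max_j|\tau_j|,
\]
and note that
\[
A:=\sum_{j=1}^3c_j\ov{\tau_j}=2i\,\Im\big[\ov{(\tau_2-\tau_1)}(\tau_3-\tau_1)\big]\neq0.
\]
Let $(u,E)$ stand for either $(u_S^\infty(\hx,k),e^{-ik\hx\cdot z_0})$ or
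$(u_S(x,k),\Phi_k(x,z_0))$ with $x\neq z_0$. In both cases $E\neq0$, since $H_0^{(1)}$ has no
positive zeros.

\begin{theorem}\label{stability}
Let $r_j:=|u+\tau_jE|$ and $|r_j^\eps-r_j|\le\eps$ for $j=1,2,3$. Define
\[
u^\eps:=\frac1{A\ov E}\sum_{j=1}^3c_j\big[(r_j^\eps)^2-|\tau_jE|^2\big].
\]
Then
\[
|u^\eps-u|\le\frac{|c_1|+|c_2|+|c_3|}{|AE|}\,\big(2|u|+2T|E|+\eps\big)\,\eps .
\]
\end{theorem}
\begin{proof}
We have $r_j^2-|\tau_jE|^2=|u|^2+\ov uE\tau_j+u\ov E\,\ov{\tau_j}$. Since
$\sum c_j=\sum c_j\tau_j=0$, the formula returns $u$ for exact data. The estimate follows from
$|(r_j^\eps)^2-r_j^2|\le(2r_j+\eps)\eps$ and $r_j\le|u|+T|E|$.
\end{proof}

In \cite[Theorem 2.2]{JLZ} the strengths are only required to have different principal arguments,
and the error is said to be at most $C\eps$ with $C$ depending on the strengths alone. Neither
claim can be kept. First, the strengths $1-i,\,1,\,1+i$ have different arguments, yet $u=E$ and
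$u=-3E$ give the same three numbers $r_j$. Second, for $0<\theta<2\pi$ we have
$|e^{i\theta}u+\tau_jE|=|u+e^{-i\theta}\tau_jE|$. So the phaseless far field data of $S$ and
$e^{i\theta}S$ differ by at most $\eps:=T|e^{i\theta}-1|$, while their far field patterns differ
by $\eps|u_S^\infty|/T$. A constant valid for both sources therefore satisfies
$C\ge\sup|u_S^\infty|/(2T)$, whatever method is used.

\section{Uniqueness}\label{Uni}

Following \cite{JLZ}, we consider sources $S(y,k)=f(y)g(k)$. The unknown $f\in L^2(\R^n)$ has
compact support. The known function $g:K\to\C$ is continuous and not identically zero, so it has
no zeros in some interval $(k_a,k_b)\subset K$. By \eqref{fields},
\begin{equation}\label{fourier}
u_S^\infty(\hx,k)=g(k)\wi f(k\hx),\qquad \wi f(\xi):=\int_{\R^n}e^{-i\xi\cdot y}f(y)\,dy.
\end{equation}
Formulas \eqref{total} and \eqref{fourier} define the data in every dimension $n\ge1$, and we
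allow this generality. We use only the following textbook facts. The Fourier transform of a
compactly supported integrable function is real analytic and determines the function. A real
analytic function on $\R^n$ that vanishes on a nonempty open set vanishes everywhere.

\begin{theorem}\label{main}
Let $\Theta$ be a nonempty open subset of $\mathbb S^{n-1}$. The data \eqref{data} determine $S$
uniquely in each of the following cases.
\begin{itemize}
\item[\rm(a)] $\mathcal Z=\{z_0,z_1\}$ with $z_0\neq z_1$, and $\mathcal T=\{0,\tau_1\}$ with
$\tau_1\in\C\setminus\{0\}$.
\item[\rm(b)] $\mathcal Z=\{z_0\}$, $\mathcal T=\{0,\tau_1\}$ with $\tau_1\in\C\setminus\{0\}$,
$g$ is real valued, and $\Im\big(\ov{\tau_1}\int f\,dy\big)$ is nonzero with known sign.
\item[\rm(c)] $\mathcal Z=\{z_0\}$, and $\mathcal T$ consists of three non-collinear numbers.
\end{itemize}
\end{theorem}

\begin{proof}
Take $z_0$ as the origin. This multiplies \eqref{total} by $e^{ik\hx\cdot z_0}$, so it changes
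neither the data nor the hypotheses. Suppose that $f_1\neq f_2$ give the same data, and write
$u_j(\xi):=g(|\xi|)\wi f_j(\xi)$. Since $\wi f_1-\wi f_2$ is analytic and not identically zero,
the open set
\[
U:=\{\xi=k\hx:\ \hx\in\Theta,\ k\in(k_a,k_b),\ u_1(\xi)\neq u_2(\xi)\}
\]
is nonempty. For $\xi\in U$, the set
\[
L_\xi:=\{w\in\C:\ |u_1(\xi)+w|=|u_2(\xi)+w|\}
\]
is a straight line, the perpendicular bisector of $-u_1(\xi)$ and $-u_2(\xi)$. The data at $z_0=0$
say that $\mathcal T\subset L_\xi$. In case (c) this is a contradiction. In the other cases it
forces $L_\xi=\tau_1\R$ for all $\xi\in U$.

In case (a), $L_\xi$ contains $\tau_1e^{-i\xi\cdot z_1}$. Hence $\xi\cdot z_1\in\pi\Z$ on the
open set $U$, which is impossible because $z_1\neq0$.

In case (b), we use that $L_\xi$ contains the midpoint $-(u_1(\xi)+u_2(\xi))/2$. As $g(|\xi|)$ is
real and nonzero, the real analytic function $\Im(\ov{\tau_1}\wi f_1)+\Im(\ov{\tau_1}\wi f_2)$
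vanishes on $U$, and hence at $\xi=0$. But $\wi f_j(0)=\int f_j\,dy$, so its two terms there are
nonzero and of the same sign, a contradiction.
\end{proof}

With $\Theta=\mathbb S^{n-1}$, cases (a) and (c) are Theorems 3.2 and 3.4 of \cite{JLZ}, without
the requirement that the reference points lie outside the support. Case (b) contains their Theorem
3.3 in $\R^2$. There $\tau_1$ is real, $\Im f\ge0$, and $\Im f$ is positive somewhere. For an
element of $L^2$ the last condition has to mean positivity on a set of positive measure, so
$\int\Im f\,dy>0$. The opposite sign is covered as well, and no pointwise sign is needed.

In $\R^3$, \cite[Theorem 3.3]{JLZ} keeps $\tau_1$ real but puts the sign condition on $\Re f$.
This statement is false. Let $z_0=0$, let $B_\pm$ be the unit balls centered at $(\pm2,0,0)$, and
put
\[
f_1:=\chi_{B_+}+2\chi_{B_-},\qquad f_2:=2\chi_{B_+}+\chi_{B_-}.
\]
These functions are distinct and nonnegative, and their common support avoids $z_0$. Since $f_1$
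is real and $f_2(y)=f_1(-y)$, we have $\wi f_2=\ov{\wi f_1}$. Therefore
$|g\wi f_1+\tau|=|g\wi f_2+\tau|$ for all real $g$ and $\tau$. This is the twin image known from
holography. The error in \cite{JLZ} is a factor $(-1)^n$ in the substitution $y\mapsto-y$. By case
(b), the statement becomes true if $\Re f$ is replaced by $\Im f$, or if $\tau_1$ is taken purely
imaginary instead. The same example in the plane shows that the sign condition cannot be dropped,
contrary to the expectation expressed in \cite{JLZ}.

Let us compare the proof with the earlier ones. In case (a), the condition
$\xi\cdot z_1\in\pi\Z$ is the vanishing of the determinant of the linear systems in
\cite{Novikov,ZGSW}. The geometry is thus the same, but no system has to be set up or solved. The
larger saving is in case (b). The arguments in \cite{JLZ,Novikov} remove the zeros of the far
field, introduce its phase, invert a cosine, and show that one branch is taken throughout an open
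set. The proof in \cite{JLZ} then identifies the source belonging to the other branch in order to
exclude it. The midpoint replaces all of these steps.

Finally, we consider a single observation direction $\hx$. Let $n=2,3$, and let $D$ be the support
of $f$. Define
\[
I:=\Big[\inf_{y\in D}y\cdot\hx,\ \sup_{y\in D}y\cdot\hx\Big],\qquad
P(t):=\int_{y\cdot\hx=t}f(y)\,ds(y).
\]
Then $S_D(\hx):=\{y:\ y\cdot\hx\in I\}$ is the narrowest closed strip with normal $\hx$ that
contains $D$. The next result is due to \cite{AHLS} for phased data, and its case (c) is
\cite[Theorem 3.5]{JLZ}.

\begin{theorem}\label{strip}
Let $\Theta=\{\hx\}$ and assume {\rm(a)}, {\rm(b)} or {\rm(c)}, with $\hx\cdot(z_1-z_0)\neq0$ in
case {\rm(a)}. Then the data \eqref{data} determine $P$. Among sources with $P\neq0$ almost
everywhere in $I$, they also determine the strip $S_D(\hx)$.
\end{theorem}
\begin{proof}
By Fubini's theorem and the Cauchy--Schwarz inequality, $P\in L^2(\R)$ and
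$\wi P(k)=\wi f(k\hx)$ for $k\in\R$. In particular, $\int P\,dt=\int f\,dy$. Moreover, $P$
vanishes outside $I$. So the data are those of the one-dimensional source $Pg$ with reference
points $\hx\cdot p$, $p\in\mathcal Z$, observed on the open subset $\{1\}$ of $\mathbb S^0$.
Theorem \ref{main} with $n=1$ determines $P$. If $P\neq0$ almost everywhere in $I$, then $I$ is
the essential support of $P$.
\end{proof}

\end{document}
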